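# ON THE GAIN FROM NONSYMMETRIC KERNELS IN THE GENERALIZED KERNEL DENSITY ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a nonsymmetric kernel can reduce the mean integrated squared error of the generalized kernel density estimator, compared with the best symmetric kernel used with the same nonrandom weights. All kernels are probability densities. For densities on $[0,1]$ bounded by 3 and a fixed number $m\ge2$ of bandwidths, the largest gain at sample size $n$ is a factor of exact order $n^{4/5}/\log n$. For the exponential kernel it is of exact order $n^{1/3}$. We also show that no choice of kernel, weights and bandwidths beats the rate $n^{-4/5}$ at a compactly supported square integrable density.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent random variables with a density $f\in L^2(\mathbb R)$. By a *kernel* we mean a square integrable probability density $K$, and we write $K_h(x)=h^{-1}K(x/h)$. By *weights* we mean nonrandom measurable functions $\phi_1,\dots,\phi_m\ge0$ with sum 1.

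**Definition 1.1.** The *generalized kernel density estimator* with bandwidths $h_1,\dots,h_m>0$ is
$$\widehat f_\phi(x)=\frac1n\sum_{i=1}^n\sum_{j=1}^m\phi_j(X_i)K_{h_j}(x-X_i).\tag{1.1}$$

This is the second step of the two-step method of Jarnicka [6], where the weights are the posterior probabilities of a normal mixture pilot. It appeared earlier, as the filtered kernel estimator, in [7]. Equal bandwidths give the traditional estimator of [8].

A distinctive feature of [6] is its attention to nonsymmetric kernels. It is stated there, with reference to a preprint, that such kernels sometimes give better results, and the exponential kernel
$$\mathcal E(x)=e^{-x}\mathbf 1_{\{x>0\}}$$
is named as an example. The expansions in [6] do not show this advantage. For fixed smooth $\phi_jf$ they give a mean integrated squared error (MISE) of order $n^{-2/3}$ for $\mathcal E$, against $n^{-4/5}$ for a symmetric kernel. Moreover, for $m=1$ no advantage is possible. Replacing $K$ by $\frac12(K(x)+K(-x))$ replaces its Fourier transform by the real part, and this never increases the MISE; see Cline [2].

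In this paper we show that the advantage is real as soon as $m\ge2$, and we find its largest possible order. Since the weights come from the first step of the method, we compare kernels with the weights held fixed.

**Definition 1.2.** Put
$$M_n(f,\phi,K)=\inf_{h_1,\dots,h_m}\mathrm{MISE}(\widehat f_\phi),\qquad M_n^s(f,\phi)=\inf_{L\text{ symmetric}}M_n(f,\phi,L).$$
Let $\mathcal F$ be the class of densities that vanish outside $[0,1]$ and are bounded by 3. The *gain* $\Gamma_n(m)$ is the supremum of $M_n^s(f,\phi)/M_n(f,\phi,K)$ over $f\in\mathcal F$, all systems of $m$ weights and all kernels $K$. The same supremum with $K=\mathcal E$ is denoted by $\Gamma_n^{\mathcal E}(m)$.

Thus $\Gamma_n(1)=1$. We prove that, for every fixed $m\ge2$,
$$\Gamma_n(m)\asymp\frac{n^{4/5}}{\log n},\qquad \Gamma_n^{\mathcal E}(m)\asymp n^{1/3}.$$
In the extreme case a nonsymmetric kernel has error $O(n^{-4/5})$, while every symmetric kernel has error at least $c/\log n$. The extremal examples depend on $n$. However, one fixed density, pair of weights and kernel attain the first order along a subsequence, up to an arbitrarily slowly growing factor. We do not study what happens if the weights are chosen anew for each kernel.

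The upper estimate for $\Gamma_n(m)$ rests on a lower bound of independent interest: at a compactly supported density, (1.1) never beats the rate $n^{-4/5}$. For the traditional estimator this rate goes back to [8]. With variable bandwidths it can be beaten pointwise, or on regions where $f$ is bounded away from zero [1], [4]. The results of [5] and [9] show that the tails can spoil this improvement for the square root law. Our bound covers all nonrandom choices of bandwidths and all kernels, with no symmetry or moment assumption, and the kernel may depend on $n$ and $f$.

Section 2 contains this lower bound. In Section 3 we bound the gain from above, using the random sampling idea of Croot and Sisask [3]. In Section 4 we construct the extremal kernel from a Riesz product with imaginary coefficients, a classical device (see [10]). Section 5 treats the exponential kernel. The last section gives an example whose weights come from a mixture of two normal densities.

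## 2. A lower bound valid for every kernel

We write $\|\cdot\|$ for the $L^2$ norm and $\widetilde v(t)=\int e^{-itx}v(x)\,dx$. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise. Put
$$w_j=\phi_jf,\quad p_j=\int w_j,\quad \bar f=\sum_jw_j*K_{h_j},\quad V=\int f(y)\Big\|\sum_j\phi_j(y)K_{h_j}\Big\|^2dy.$$
The error $M=\mathrm{MISE}(\widehat f_\phi)$ equals $\|\bar f-f\|^2+(V-\|\bar f\|^2)/n$. Hence
$$\|\bar f-f\|^2\le M\le\|\bar f-f\|^2+\frac Vn,\qquad V\le3nM+2\|f\|^2.\tag{2.1}$$
Letting the bandwidths tend to infinity shows that $M_n^s(f,\phi)\le\|f\|^2$. This is at most 3 for $f\in\mathcal F$.

Let $X$ have density $f$. Given $X$, let $H=h_j$ with probability $\phi_j(X)$. Let $Z$ have density $K$ and be independent of $(X,H)$. Then $X+HZ$ has density $\bar f$. Nonnegativity and the Cauchy–Schwarz inequality give
$$V\ge p_j^2\|K_{h_j}\|^2,\qquad V\ge\frac{P(|HZ|\le x)^2}{2x}\quad(x>0).\tag{2.2}$$
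If $f$ vanishes outside $[0,1]$, then also
$$P(|HZ|>1)\le\int_0^1(f-\bar f)\le\|\bar f-f\|.\tag{2.3}$$

With a nonsymmetric kernel, different bandwidths can shift mass in opposite directions. The next lemma shows that this cannot hide the bias.

**Lemma 2.1.** *Let $f$ vanish outside $[0,1]$ and let $\beta=\|\bar f-f\|$. Then for all $h,z>0$,*
$$P(H\ge h)\,P(|Z|\ge z)\min(hz,1)\le5\sqrt\beta.$$

*Proof.* Write $\alpha=P(H\ge h)$ and $\gamma=P(|Z|\ge z)$. We may assume that both are positive. For $t>0$ put
$$\tau(t)=P(|tZ|>1),\qquad a(t)=E\min(t^2Z^2,1),\qquad b(t)=E\big(tZ\mathbf 1_{\{|tZ|\le1\}}\big),$$
and let $u=Ea(H)$. The functions $\tau$ and $a$ are nondecreasing, so (2.3) gives
$$E\tau(H)\le\beta,\qquad\tau(h)\le\beta/\alpha,\qquad a(h)\le u/\alpha.$$
Replacing $(X,Z)$ by $(1-X,-Z)$ if necessary, we may assume that $b(h)\ge0$.

Take $\Psi(x)=x^2\mathbf 1_{[-1,2]}(x)$, so that $\|\Psi\|<3$. The difference $\Psi(X+HZ)-\Psi(X)$ has expectation at most $3\beta$. It equals $2XHZ+H^2Z^2$ when $|HZ|\le1$, and it is at least $-1$ otherwise. Since $0\le X\le1$, we obtain
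$$u\le5\beta+2Eb(H)_-,\tag{2.4}$$
where $b_-=\max(-b,0)$. We estimate $b(t)_-$ in three ranges, which cover all $t>0$.

For $t\le h$,
$$b(t)=\frac thb(h)+E\big(tZ\mathbf 1_{\{1/h<|Z|\le1/t\}}\big)\ge-\tau(h).$$
For $t>1/z$ we have $\tau(t)\ge\gamma$, so $b(t)_-\le1\le\tau(t)/\gamma$.

For $h<t\le1/z$ we have $a(t)\ge\gamma t^2z^2$. By the Cauchy–Schwarz inequality,
$$b(t)=\frac thb(h)-tE\big(Z\mathbf 1_{\{1/t<|Z|\le1/h\}}\big)\ge-\frac th\sqrt{\tau(t)a(h)}\ge-\frac{\sqrt{a(t)\tau(t)a(h)}}{hz\sqrt\gamma}.$$

Insert these bounds in (2.4) and use $E\sqrt{a(H)\tau(H)}\le\sqrt{u\beta}$. This gives
$$u\le\frac{9\beta}{\alpha\gamma}+\frac{2u\sqrt\beta}{hz\sqrt{\alpha\gamma}}.$$
If $hz\sqrt{\alpha\gamma}\le4\sqrt\beta$, the lemma holds. Otherwise $u\le18\beta/(\alpha\gamma)$, and the lemma follows from $u\ge\alpha\gamma\min(hz,1)^2$. □

**Theorem 2.2.** *Let $f\in L^2$ vanish outside $[0,1]$ and let $n\ge(500\|f\|^2)^5$. For every $m$, all weights, all bandwidths and every kernel,*
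$$\mathrm{MISE}(\widehat f_\phi)\ge10^{-3}n^{-4/5}.$$

*Proof.* Suppose that $M<10^{-3}n^{-4/5}$. Since $\|f\|\ge1$, we have $20M^{1/4}<1$. Let $h$ and $z$ be medians of $H$ and $|Z|$. Lemma 2.1 gives $hz\le20M^{1/4}$, and $P(|HZ|\le hz)\ge1/4$. By (2.2) and (2.1),
$$5n^{1/5}<M^{-1/4}\le640V\le1920\,nM+1280\|f\|^2<(2+2.56)n^{1/5},$$
a contradiction. □

**Remark 2.3.** Rescaling gives the same rate for any compact support. The proof does not use that $H$ takes finitely many values. It therefore also covers every estimator $n^{-1}\sum_iK_{h(X_i)}(x-X_i)$ with a nonrandom measurable function $h(\cdot)>0$.

## 3. Comparison with symmetric kernels

We now show that if (1.1) comes close to the bound of Theorem 2.2, then some symmetric kernel achieves at least a logarithmic rate.

**Theorem 3.1.** *For every $m$ there is a constant $C_m$ such that the following holds for all sufficiently large $n$, depending only on $m$. If $f\in\mathcal F$ and an estimator (1.1) with $m$ bandwidths has MISE equal to $M$, then*
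$$M_n^s(f,\phi)\le C_m\frac{\log(2+nM^{5/4})}{\log n}.$$

*Proof.* Put
$$s=M^{1/4},\qquad D=2+nM^{5/4},\qquad k=\Big\lfloor c_m\frac{\log n}{\log D}\Big\rfloor,$$
where $c_m>0$ will be chosen below. Since $M_n^s\le3$, the claim is trivial unless $M\le n^{-1/2}$ and $k\ge m$, so we assume both. Theorem 2.2 gives $1/s\le6n^{1/5}$, and (2.1) gives $sV\le3D$.

*Step 1: truncation.* Let $J=\{j:p_j\ge1/k\}$. For $j\in J$, Lemma 2.1 with $h=h_j$ and $z=x/h_j$ gives
$$\int_{|y|\ge x}K_{h_j}(y)\,dy\le\frac{5s}{p_jx},\qquad0<x\le1.$$
In particular, $K_{h_j}$ has mass at most $5sk\le1/2$ outside $[-1,1]$. Let $G_j$ be $K_{h_j}$ conditioned on $[-1,1]$. Using (2.2), we get
$$s\|G_j\|^2\le\frac{12D}{p_j^2},\qquad\int_{|y|\ge x}G_j(y)\,dy\le\frac{10s}{p_jx}\quad(x>0).\tag{3.1}$$
Also $\|K_{h_j}-G_j\|_1\le10sk$ for $j\in J$, and $\|w_j\|^2\le3p_j$ for every $j$. Hence, for large $n$,
$$\Big\|f-\sum_{j\in J}w_j*G_j\Big\|\le\sqrt M+Cm(sk+k^{-1/2})\le Cmk^{-1/2}.\tag{3.2}$$

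*Step 2: an auxiliary location problem.* Let $T$ be uniform on $[-s,s]$. For $j\in J$ and $1\le l\le k_j:=\lceil kp_j\rceil$, let $Z_{jl}$ have density $G_j$. All these variables are independent. Let $Y$ be the vector with entries $Y_{jl}=T+Z_{jl}$. Denote its density by $p(\cdot)$, and the conditional density of $T$ given $Y$ by $p(\cdot\,|Y)$.

Let $T'$ be a conditionally independent copy of $T$ given $Y$. Then
$$E\big(1-\cos t(T-T')\big)=E\big|e^{-itT}-E(e^{-itT}|Y)\big|^2\le\frac1{k_j|\widetilde G_j(t)|^2},\qquad j\in J.\tag{3.3}$$
Indeed, the conditional expectation estimates $e^{-itT}$ at least as well in mean square as $(k_j\widetilde G_j(t))^{-1}\sum_le^{-itY_{jl}}$ does.

Next we show that $p(\cdot\,|Y)$ is usually not too concentrated. The function $q(y)=(2s)^{-1}(1+|y|/s)^{-2}$ is a density, so $\Xi=\prod_{j,l}q(Y_{jl})/p(Y)$ has expectation at most 1. By Bayes' formula,
$$p(T|Y)=\frac\Xi{2s}\prod_{j,l}\frac{G_j(Z_{jl})}{q(Y_{jl})}\le\frac\Xi{2s}e^\Sigma,$$
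where
$$\Sigma=\sum_{j,l}\Big[\log\big(1+2sG_j(Z_{jl})\big)+2\log\big(2+|Z_{jl}|/s\big)\Big]\ge0.$$
By (3.1) and Jensen's inequality, each summand has expectation at most $C\log(D/p_j)$. Since $k_j\le2kp_j$, it follows that $E\Sigma\le Cmk\log D$.

Choose $c_m$ so that this is at most $\frac1{20}\log n$. Applying Markov's inequality to $\Xi$ and $\Sigma$, we see that the event
$$\mathcal A=\{p(T|Y)\le2n^{1/5}/s\}$$
has probability at least $1/2$.

*Step 3: the symmetric kernel.* Conditionally on $\mathcal A$, the variable $T-T'$ has a density bounded by $4n^{1/5}/s\le24n^{2/5}$. To see this, first condition on $(Y,T')$. Let $L$ be the even part of this density. Then $L$ is a symmetric kernel with $\|L\|^2\le24n^{2/5}$, and by (3.3),
$$0\le1-\widetilde L\le\min\Big(2,\frac2{k_j|\widetilde G_j|^2}\Big),\qquad\text{so}\qquad(1-\widetilde L)^2|\widetilde G_j|^2\le\frac4{k_j}.$$
By Plancherel's theorem,
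$$\|w_j*G_j-w_j*G_j*L\|^2\le12p_j/k_j\le12/k.$$
Together with (3.2), this gives $\|f-f*L\|\le Cmk^{-1/2}$. The estimator (1.1) with kernel $L$ and all bandwidths equal to 1 therefore has MISE at most $Cm^2/k+24n^{-3/5}$, which proves the theorem. □

**Corollary 3.2.** *For every $m$ and all large $n$, $\Gamma_n(m)\le C_mn^{4/5}/\log n$.*

*Proof.* By Theorem 2.2, $x=n^{4/5}M$ is at least $10^{-3}$. On this range $x^{-1}\log(2+x^{5/4})$ is bounded. □

## 4. Construction of the extremal kernel

In the rest of the paper we use the density
$$g(x)=(1-\cos2\pi x)\mathbf 1_{[0,1]}(x).$$
Note that $g\le2$, $g''\in L^2$, and $|\widetilde g(t)|\ge1/2$ for $|t|\le1$. Let $K^0$ be the kernel proportional to $(\sin x/x)^4$. It has finite variance, and its Fourier transform vanishes outside $[-4,4]$.

We will use the following identity for $m=2$. If $L$ is a symmetric kernel, the functions $\ell_j(t)=\widetilde L(h_jt)$ take values in $[-1,1]$, and the bias $\bar f-f$ has Fourier transform
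$$(\ell_1-\ell_2)\widetilde w_1+(\ell_2-1)\widetilde f.\tag{4.1}$$
Because the coefficients are real, the two terms cannot cancel where $\widetilde w_1$ and $\widetilde f$ are out of phase. A nonsymmetric kernel has no such restriction.

**Definition 4.1.** A triple $(A,B,Q)$ of continuous real functions is *admissible* if
$$|A-1|,\ |B-\tfrac12|,\ |Q-1|\le\tfrac1{10},\qquad\int gA=\int K^0Q=1,\qquad\int xK^0Q\,dx=0.$$
It determines the density $f=gA\in\mathcal F$, the weights $\phi_1=B/A$ and $\phi_2=1-\phi_1\ge1/3$, and the kernel $K=K^0Q$.

Given $n$, put $R=\lceil144\log n\rceil$ and
$$\psi(x)=\frac12\operatorname{Im}\prod_{l=1}^R\Big(1+\frac{i\sin5^lx}{\sqrt R}\Big)=\sum_ac_ae^{iax},$$
$$\chi(x)=\frac1{2\pi}\int_0^{2\pi}\psi(x-y)\psi(y)\,dy=\sum_ac_a^2e^{iax}.$$
Then $|\psi|\le\sqrt e/2<1$ and $|\chi|<1$. Only products of an odd number of sines occur in $\psi$. Hence $\psi$ is an odd function, and $c_a=0$ for even $a$. The sums $\sum_l\delta_l5^l$ with $\delta_l\in\{0,\pm1\}$ are distinct, so
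$$c_{5^l}=\frac{-i}{4\sqrt R},\qquad c_{5^l}^2=-\frac1{16R}.\tag{4.2}$$

**Lemma 4.2.** *Let $(A,B,Q)$ be an admissible triple of finite trigonometric sums, and let $0<\varepsilon<1$. Put $h=n^{-1/5}$ and*
$$A'=A+\varepsilon^2\chi(\omega x),\qquad B'=B+\varepsilon\psi(\omega x),\qquad Q'=Q+\varepsilon\psi(\omega hx).$$
*Let $n\ge n_0(\varepsilon)$, and let $\omega\in2\pi\mathbb N$ be large enough, depending on all the other data. Then every admissible triple within uniform distance $1/n$ of $(A',B',Q')$ satisfies*
$$M_n(f,\phi,K)\le C(A,B)\,n^{-4/5},\qquad M_n^s(f,\phi)\ge\frac{c\,\varepsilon^4}{\log n}.$$

*Proof.* A uniform change of size $1/n$ changes $w_1,w_2$ by $O(1/n)$ in $L^2$, and $K$ by at most $1/n$ in $L^1$. It therefore changes the bias by $O(1/n)$ in $L^2$. So we may compute the bias from $(A',B',Q')$.

*The nonsymmetric kernel.* Take $h_1=h$ and $h_2=h/2$. Let $u_1=gB$, $u_2=g(A-B)$ and $K^-=K^0Q$. Then
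$$w_1=u_1+\varepsilon g\,\psi(\omega x),\qquad w_2=u_2+g\,\big(\varepsilon^2\chi-\varepsilon\psi\big)(\omega x),$$
$$K_{h_1}=K^-_{h_1}+\varepsilon K^0_{h_1}\psi(\omega x),\qquad K_{h_2}=K^-_{h_2}+\varepsilon K^0_{h_2}\psi(2\omega x).$$

For $v\in L^2$ and $G\in L^1$, the convolution $(ve^{ia\omega x})*(Ge^{ib\omega x})$ equals $(v*G)e^{ia\omega x}$ if $a=b$. If $a\ne b$, it tends to 0 in $L^2$ as $\omega\to\infty$, by Plancherel's theorem and the Riemann–Lebesgue lemma. The new frequencies in $w_2$ are odd multiples of $\omega$, whereas those in $K_{h_2}$ are nonzero even multiples. Consequently, in $L^2$,
$$\bar f-f=\sum_{j=1}^2(u_j*K^-_{h_j}-u_j)+\varepsilon^2(g*K_h^0-g)\chi(\omega x)+o(1).$$
The kernels $K^-$ and $K^0$ have mean zero and variances bounded by an absolute constant. Also $u_j'',g''\in L^2$. So the bias has norm at most $C(A,B)h^2$ for large $\omega$. Since $V\le C/h$, the first claim follows from (2.1).

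*Symmetric kernels.* Let a symmetric kernel $L$ and arbitrary bandwidths give the error $M$. As $\omega\to\infty$, uniformly for $|t|\le1$,
$$\widetilde w_1(5^l\omega+t)=\varepsilon c_{5^l}\widetilde g(t)+o(1),\qquad\widetilde f(5^l\omega+t)=\varepsilon^2c_{5^l}^2\widetilde g(t)+o(1).$$
By (4.2), the first coefficient is imaginary and the second is real. Thus (4.1) gives, for large $\omega$ independent of $L$ and the bandwidths,
$$\frac{\varepsilon^4}{R^2}\sum_{l=1}^R\int_{-1}^1\big(1-\ell_2(5^l\omega+t)\big)^2dt\le C(M+n^{-2}).$$

Suppose that $M\le c\varepsilon^4/R$, with $c$ a sufficiently small absolute constant. Then for $n\ge n_0(\varepsilon)$ there is a $t$ for which
$$\frac1R\sum_l\big(1-\ell_2(5^l\omega+t)\big)^2\le\frac14,\qquad\text{and hence}\qquad\frac1R\sum_l\ell_2(5^l\omega+t)\ge\frac12.$$
With $S(x)=R^{-1}\sum_le^{i5^lx}$, this implies $\int L_{h_2}(x)|S(\omega x)|\,dx\ge1/2$. So $L_{h_2}$ gives mass at least $1/4$ to the set where $|S(\omega x)|\ge1/4$. By (2.3) and $p_2\ge1/3$, it gives mass at most $3\sqrt M\le1/8$ to $\{|x|>1\}$. Therefore
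$$\int_\Omega L_{h_2}\ge\frac18,\qquad\text{where }\ \Omega=\{|x|\le1:|S(\omega x)|\ge1/4\}.$$

The set $\Omega$ is small. We have $e^{\lambda y}\le\cosh\lambda+y\sinh\lambda$ for $|y|\le1$, and every nonempty product of distinct functions $\cos5^lx$ has mean zero. So the mean of $\exp(\lambda\sum_l\cos5^lx)$ over a period is at most $(\cosh\lambda)^R\le e^{R\lambda^2/2}$. The same holds for sines. If $|S|\ge1/4$, its real or imaginary part exceeds $1/6$ in absolute value. Taking $\lambda=\pm1/6$, we obtain
$$|\Omega|\le8e^{-R/72}\le8n^{-2}.$$
Hence $\|L_{h_2}\|^2\ge n^2/512$, and (2.2) gives $V\ge n^2/4608$. For large $n$ this contradicts (2.1). □

**Theorem 4.3.** *Let $m=2$.*

(i) *For every large $n$ there are $f\in\mathcal F$, weights $\phi$ and a kernel $K$ such that*
$$M_n(f,\phi,K)\le Cn^{-4/5},\qquad M_n^s(f,\phi)\ge\frac c{\log n}.$$

(ii) *For every sequence $\lambda_n\to\infty$ there are a continuous $f\in\mathcal F$, continuous weights $\phi$ and a bounded continuous kernel $K$ with finite variance, all independent of $n$, such that for infinitely many $n$,*
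$$M_n(f,\phi,K)\le\lambda_nn^{-4/5},\qquad M_n^s(f,\phi)\ge\frac1{\lambda_n\log n}.$$

*Proof.* The passage from $(A,B,Q)$ to $(A',B',Q')$ preserves the integral conditions of Definition 4.1 when $\omega\in2\pi\mathbb N$, $\omega\ge4\pi$ and $\omega h>4$. For (i), apply Lemma 4.2 to $(1,\frac12,1)$ with $\varepsilon=1/20$.

For (ii), start from the same triple with $\varepsilon_1=1/20$ and iterate. At step $\nu$ choose $n_\nu>n_{\nu-1}$ with $n_\nu\ge n_0(\varepsilon_\nu)$, so large that $\lambda_{n_\nu}$ exceeds both $C(A,B)$ and $1/(c\varepsilon_\nu^4)$. Then choose $\omega_\nu$ as in the lemma, and put $\varepsilon_{\nu+1}=\frac12\min(\varepsilon_\nu,1/n_\nu)$.

Since $\sum\varepsilon_\nu\le1/10$, all the triples are admissible, and they converge uniformly to an admissible triple. The limit is within $1/n_\nu$ of the triple obtained at step $\nu$. So Lemma 4.2 applies to it at every sample size $n_\nu$. □

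Adding weights equal to zero and using Corollary 3.2, we obtain the main result.

**Corollary 4.4.** *For every fixed $m\ge2$, $\Gamma_n(m)\asymp n^{4/5}/\log n$.*

## 5. The exponential kernel

For the kernel singled out in [6] the gain is smaller, but still a power of $n$. The constants in the next theorem do not depend on $m$.

**Theorem 5.1.** *For all $n$, all $f\in\mathcal F$ and all weights,*
$$M_n(f,\phi,\mathcal E)\ge cn^{-2/3},\qquad M_n^s(f,\phi)\le C\,M_n(f,\phi,\mathcal E)^{1/2}.$$

*Proof.* Fix the bandwidths and let $M$ be the error. With $\Psi(x)=e^{-x}\mathbf 1_{\{x\ge0\}}$,
$$E\frac{e^{-X}H}{1+H}=\int\Psi\,(f-\bar f)\le\sqrt{M/2}.$$
So a median $h$ of $H$ satisfies $h/(1+h)\le4\sqrt M$. If $M\le1/64$, then $h\le8\sqrt M$. Since $P(HZ\le h)\ge1/4$, (2.1) and (2.2) give
$$\frac1{256\sqrt M}\le V\le3nM+6.$$
Thus $M\ge cn^{-2/3}$ in all cases, and consequently $V\le CnM$.

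For the second claim, let $J_l=\{j:2^l\le h_j<2^{l+1}\}$ for $l\in\mathbb Z$, and put
$$W_l=\sum_{j\in J_l}w_j,\qquad v_l=\sum_{j\in J_l}w_j*\mathcal E_{h_j}.$$
Since $\int\mathcal E_h\mathcal E_{h'}=1/(h+h')$ and $f\le3$,
$$\sum_l2^{-l}\|W_l\|^2\le12V.$$
For $j\in J_l$ we have $\mathcal E_{h_j}\le2\mathcal E_{2^{l+1}}$, so $\|v_l\|\le2\|W_l\|$. The identity $(w*\mathcal E_h)'=(w-w*\mathcal E_h)/h$ gives $|v_l'|\le2^{-l}(W_l+v_l)$. Hence
$$\|v_l(\cdot-x)-v_l\|\le4\min(1,2^{-l}|x|)\|W_l\|.$$
Summing over $l$ and using the Cauchy–Schwarz inequality, we get
$$\|\bar f(\cdot-x)-\bar f\|^2\le CV\sum_l2^l\min(1,4^{-l}x^2)\le CV|x|.$$

The rectangular kernel with all bandwidths equal to $h$ therefore has MISE at most $8M+ChnM+1/(2nh)$. Take $h=1/(n\sqrt M)$. Together with $M_n^s\le3$, this gives $M_n^s\le C\sqrt M$. □

The next lemma reduces the construction of examples to the choice of $w=\phi_1f$.

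**Lemma 5.2.** *Let $m=2$, $n^{-2/3}\le h\le n^{-1/2}$ and $0<a<1$. Let $f\in\mathcal F$, $\phi_1\le1/4$ and $w=\phi_1f$. Suppose that*

(a) *$f=\gamma g+w*\mathcal E_h+r$, where $0\le\gamma\le1$ and $\|r\|\le1/n$;*

(b) *$\int w\le1/(anh)$;*

(c) *$|\widetilde w|^2\ge a/n$ on a set $G\subset[a/h,1/h]$ of measure at least $a/h$.*

*Then, for $n\ge n_0(a)$,*
$$M_n(f,\phi,\mathcal E)\le C_an^{-2/3},\qquad M_n^s(f,\phi)\ge\frac{c_a}{nh}.$$

*Proof.* Use $\mathcal E$ with $h_1=h$ and $h_2=n^{-1/3}$. By (a),
$$\bar f-f=\gamma(g*\mathcal E_{h_2}-g)+(w*\mathcal E_h-w)*\mathcal E_{h_2}+(r*\mathcal E_{h_2}-r).$$
We have $\widetilde{\mathcal E}_h(t)=1/(1+iht)$, so the middle term has norm at most $(h/h_2)\|w\|$. Since $\|w\|^2\le\int w$, its squared norm is at most $n^{-5/6}/a$. The first term has norm $O(h_2)$, and the last has norm at most $2/n$. Also
$$V\le h^{-1}\int w+h_2^{-1}\le C_an^{1/3}.$$
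The first claim follows from (2.1).

Now let a symmetric kernel and arbitrary bandwidths give the error $M$. By (a), the expression (4.1) equals
$$\widetilde w\Big[\ell_1-\ell_2+\frac{\ell_2-1}{1+iht}\Big]+(\ell_2-1)(\gamma\widetilde g+\widetilde r).$$
On $G$ the imaginary part of the bracket is at least $a(1-\ell_2)/2$. Moreover $\int_G|\widetilde g|^2\le C(h/a)^4\le C_an^{-2}$. Therefore
$$\frac1n\int_G(1-\ell_2)^2\le C_a(M+n^{-2}).$$
On the other hand, $p_2\ge3/4$, so (2.1) and (2.2) give $n^{-1}\int\ell_2^2\le C(M+1/n)$. Adding these inequalities and using $(1-\ell_2)^2+\ell_2^2\ge1/2$, we obtain
$$\frac a{2nh}\le C_a\Big(M+\frac1n\Big).$$
Since $h\le n^{-1/2}$, the second claim follows for large $n$. □

**Theorem 5.3.** *For every $m\ge2$, $\Gamma_n^{\mathcal E}(m)\asymp n^{1/3}$.*

*Proof.* The upper bound follows from Theorem 5.1. For the lower bound it suffices to take $m=2$. Put $h=n^{-2/3}$, $N=\lceil n^{1/3}\rceil$ and
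$$w=\frac14\sum_{k=0}^{N-1}\eta_k\mathbf 1_{[\frac12+kh,\,\frac12+(k+1)h)},\qquad f=\gamma g+\mathbf 1_{[0,1]}\cdot(w*\mathcal E_h),$$
where $\eta_k\in\{0,1\}$ and $\gamma$ makes $f$ a density. Put $\phi_1=w/f$ on the support of $w$, and $\phi_1=0$ elsewhere.

For large $n$ we have $f\in\mathcal F$ and $\phi_1\le1/4$. Condition (b) of Lemma 5.2 is clear. Condition (a) holds because $w*\mathcal E_h$ is exponentially small beyond 1.

To obtain (c), choose the $\eta_k$ by independent fair coin tosses. For $|ht|\le1$,
$$|\widetilde w(t)|\ge\frac h5\Big|\sum_k\eta_ke^{-ikht}\Big|.$$
The last sum is a constant plus $U/2$, where $U=\sum_k(2\eta_k-1)e^{-ikht}$ is symmetric. Since $E|U|^2=N$ and $E|U|^4\le3N^2$, the Paley–Zygmund inequality gives $P(|U|^2\ge N/2)\ge1/12$. By symmetry, $|\widetilde w(t)|^2\ge h^2N/200\ge1/(200n)$ with probability at least $1/24$.

By Fubini's theorem, some choice of the $\eta_k$ gives this inequality on at least $1/24$ of the interval $[1/(2h),1/h]$. Lemma 5.2, with $a=1/200$, now yields
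$$M_n(f,\phi,\mathcal E)\le Cn^{-2/3},\qquad M_n^s(f,\phi)\ge cn^{-1/3}.\qquad\square$$

## 6. Example

The extremal weights above oscillate rapidly. We finish by showing that a polynomial gain also occurs for weights of exactly the form used in [6], with two normal components.

Let $h=n^{-1/2}$, and take the pilot $\alpha_1N(\frac12,\sigma^2)+\alpha_2N(\frac12,1)$, where $\sigma^{-2}=1+2h^{-2}$ and $\alpha_2\sigma=3\alpha_1$. The posterior probability of its first component is
$$\phi_1(x)=\frac1{1+3e^{(x-1/2)^2/h^2}}\le\frac14.$$
The equation
$$F=g+\mathbf 1_{[0,1]}\cdot\big((\phi_1F)*\mathcal E_h\big)$$
has a unique bounded solution, since its linear part has norm at most $1/4$ on $L^\infty$. The Neumann series shows that $g\le F\le8/3$. Hence $f=F/\int F$ belongs to $\mathcal F$. It consists of a smooth bump and a narrow skewed peak near $1/2$.

We check the assumptions of Lemma 5.2 for $w=\phi_1f$ and large $n$. Condition (a) holds with $\gamma=1/\int F$, since $w*\mathcal E_h$ is again exponentially small beyond 1. Next,
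$$ch\le\int w\le Ch,\qquad\int|x-\tfrac12|\,w(x)\,dx\le Ch^2.$$
As $h=1/(nh)$, this gives (b). It also gives $|\widetilde w(t)|\ge ch-C|t|h^2$. So (c) holds with $G=[a/h,2a/h]$ for a sufficiently small absolute constant $a$. We conclude that
$$M_n(f,\phi,\mathcal E)\le Cn^{-2/3},\qquad M_n^s(f,\phi)\ge cn^{-1/2}.$$

With these weights the exponential kernel beats every symmetric kernel by a factor of order at least $n^{1/6}$. The pilot here is prescribed and depends on $n$; we do not claim that the EM algorithm would return it.
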